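\documentclass{amsart}

\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\B}{\mathbb B}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\Sfer}{\mathbb S}
\newcommand{\nullv}{\mathbf{0}}
\newcommand{\Cs}[1]{\mathcal{C}^{#1}}
\newcommand{\CII}{{\rm C}^{1,1}}
\newcommand{\Fder}{{\rm D}}
\newcommand{\ball}[2]{{\rm B}\left(#1,#2\right)}
\newcommand{\dist}[2]{{\rm dist}\left(#1;#2\right)}
\newcommand{\cl}{{\rm cl}\, }
\newcommand{\bd}{{\rm bd}\, }
\newcommand{\inte}{{\rm int}\, }
\newcommand{\wto}{\rightharpoonup}

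\begin{document}

\title[Closedness of nonlinear images of small balls]{On the closedness of
nonlinear images of small balls and its application to optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{Primary: 46B20; Secondary: 46T20, 49J27, 52A05, 90C48.}


\keywords{Polyak convexity principle, James theorem, asymptotic uniform
convexity, metric regularity, weak lower semicontinuity, analytic set,
existence of solutions}

\begin{abstract}
The Polyak convexity principle provides solutions to localized extremum
problems because the image of a small closed ball turns out to be closed.
This paper characterizes, for every order of smoothness $s$, the Banach
spaces on which all regular mappings carry small balls to closed sets. On
such spaces the images are automatically weakly compact, which is a
nonlinear form of the James theorem. For superreflexive spaces and
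$1<s\le 2$, the property is equivalent to asymptotic uniform convexity of
power type $s$; for $s>2$ a condition on polynomials must be added. It
holds in $l^p$ iff $s\ge p$, and in $L^p$ iff $p\le 2\le s$. On $L^p$,
$p>2$, there is a polynomial submersion onto the plane under which no ball
centered at the origin has a Borel image. Consequences for the existence
of solutions in nonconvex optimization are derived.
\end{abstract}

\maketitle


\section{Introduction}

In infinite-dimensional optimization convexity does two different jobs. It
allows sets to be separated, and so produces multipliers. It also turns
closed sets into weakly closed ones, and so produces solutions. When a
problem is studied through the image of its domain, the second job requires
that image to be closed. Already for linear mappings this is a deep matter:
by the James theorem, all bounded linear functionals on a Banach space carry
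the unit ball to a closed set iff the space is reflexive, and in that case
all bounded linear images of the ball are weakly compact.

For nonlinear mappings the issue arises with the Polyak convexity principle
\cite{Poly01}, by which small balls of a Hilbert space, centered at a regular
point of a $\CII$ mapping, have convex images. The principle was extended to
spaces with modulus of convexity of power type $2$ in \cite{BBPP12}, for open
balls, and by Uderzo \cite{Uder13}, for closed balls (see also
\cite{Ivan20,Reis07}). In \cite{Uder13} it is used to solve localizations of
nonconvex problems, and the existence of solutions is presented as a
by-product of hidden convexity. Closedness of the images is drawn there from
Lemma 2.10, which asserts it for all continuous mappings that are open at a
linear rate. That lemma is not correct: a functional which does not attain
its norm is a counterexample. The main theorem of \cite{Uder13} is unaffected,
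as will be seen. In the later papers \cite{Uder14,Uder17}, on uniformly convex
sets, closedness of the image appears as a hypothesis. Sufficient conditions
for it are asked for in \cite{Uder17}, where it is reduced to the weak lower
semicontinuity of the distance from the fibres.

The question considered here is the following: \emph{on which Banach spaces,
and for which orders of smoothness, do all regular mappings carry small closed
balls to closed sets?} The answer does not involve convexity of the images.
The main theorem, valid for every Banach space and every order
$s\in[1,\infty]$, states that the images are always closed iff they are always
weakly compact. This happens iff the space is reflexive and every smooth
function becomes weakly sequentially lower semicontinuous near the origin once
the norm is added to it. The last condition may be compared with the fact that
a $\CII$ function on a Hilbert space becomes convex once a multiple of the
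squared norm is added (see \cite{HirPla89}).

For superreflexive spaces, in particular for all uniformly convex ones, the
condition is then expressed in geometric terms. For mappings of class
${\rm C}^{1,\alpha}$ it means exactly that the norm is \emph{asymptotically}
uniformly convex of power type $1+\alpha$. At higher orders the norm must also
control the weak discontinuity of polynomials. The resulting thresholds
distinguish $l^p$ from $L^p$, although these spaces have the same modulus of
convexity. In $l^p$ the critical order is $p$. In $L^p$ it is $2$ when
$p\le 2$, while for $p>2$ no order of smoothness and no equivalent norm will do.
Below the thresholds the images need not even be Borel sets.

The paper is arranged as follows. Section \ref{sec:2} fixes the smoothness
classes, recalls asymptotic uniform convexity and proves three lemmas. Section
\ref{sec:3} contains the characterization, its geometric form and the non-Borel
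examples. Section \ref{sec:4} deals with localized extremum problems. The
existence theorem of \cite{Uder13} is extended to settings with no hidden
convexity, and the geometric assumption is shown to be necessary for uniform
solvability.


\section{Notations and preliminaries}     \label{sec:2}

All Banach spaces are real. The closed ball with center $x$ and radius $r>0$ in
a space $\X$ is $\ball{x}{r}$; the closed unit ball is $\B$, the unit sphere
$\Sfer$ and the null vector $\nullv$. Weak convergence is written $\wto$, and
``w.l.s.c.'' stands for weakly sequentially lower semicontinuous. The
annihilator of a subspace $E$ is $E^\perp$, and $L^p$ means $L^p[0,1]$. A
subspace of $E$ is called \emph{cofinite} if it is closed and of finite
codimension in $E$. The distance of a weakly null sequence in $E$ from any
cofinite subspace tends to $0$. Standard facts on Banach spaces that are used
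without reference can be found in \cite{DeGoZi93,FHHMPZ01}.

\subsection{Smooth mappings and metric regularity}

Write a real number $s>1$ as $s=k+\alpha$, with $k\ge 1$ an integer and
$\alpha\in(0,1]$. A mapping is of class $\Cs{s}$ if it is $k$ times Fr\'echet
differentiable and its $k$-th derivative is locally $\alpha$-H\"older
continuous. Thus $\Cs{2}$ means $\CII$. The classes $\Cs{1}$ and $\Cs{\infty}$
are the usual ${\rm C}^1$ and ${\rm C}^\infty$. For a mapping $f$ on $\inte\B$
set
$$
   |f|_s=\sum_{i=0}^k\sup_x\|\Fder^i f(x)\|+
   \sup_{x\ne x'}\frac{\|\Fder^k f(x)-\Fder^k f(x')\|}{\|x-x'\|^\alpha},
$$
and $|f|_1=\sup\|f\|+\sup\|\Fder f\|$. These norms are complete, and
$|\psi f|_s\le C_s|\psi|_s|f|_s$ for real valued $\psi$. If $f$ is of class
$\Cs{\infty}$, then $|f|_m$ increases with the integer $m$.

A mapping $f$ with values in a Banach space $\Y$, of class $\Cs{1}$ near $x_0$,
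is \emph{regular} at $x_0$ if $\Fder f(x_0)$ is onto. By the Lyusternik-Graves
theorem (see \cite[Theorem 1.57]{Mord06}) there are then $\mu,\delta>0$ such that
\begin{equation}    \label{in:mr}
   \dist{x}{f^{-1}(y)}\le\mu\|y-f(x)\|,\quad\forall x\in\ball{x_0}{\delta},
   \ \forall y\in\ball{f(x_0)}{\delta}.
\end{equation}

Throughout, $\chi:\R\longrightarrow[0,1]$ is a fixed ${\rm C}^\infty$ function
equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,+\infty)$.

\subsection{Asymptotically uniformly convex spaces}

\begin{definition}
Let $1<s<\infty$. A reflexive space $\X$ satisfies \emph{condition} $(A_s)$ if
there is $c>0$ such that, for every $e\in\Sfer$ and every weakly null sequence
$(u_n)$ in $\B$,
\begin{equation}    \label{in:auc}
   \limsup_n\|e+u_n\|-1\ge c\limsup_n\|u_n\|^s
\end{equation}
and
\begin{equation}    \label{in:pol}
   \limsup_n\|e+u_n\|-1\ge c\limsup_n|P(u_n)|
\end{equation}
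for all $k$-homogeneous polynomials $P:\X\longrightarrow\R$ with $2\le k<s$ and
$\sup_{\B}|P|\le 1$.
\end{definition}

Inequality \eqref{in:auc} is the sequential form of \emph{asymptotic uniform
convexity of power type} $s$, a notion based on a modulus due to Milman (see
\cite{Milm71,JLPS02}). For $s\le 2$ requirement \eqref{in:pol} is void.

\begin{example}    \label{ex:As}
(i) Let the modulus of convexity satisfy $\delta_{\X}(t)\ge ct^2$, as in
\cite{Uder13}. If $R>\limsup\|e+u_n\|$, then
$\|e+u_n/2\|\le R-c\|u_n\|^2/R$ for large $n$. Since
$\liminf\|e+u_n/2\|\ge 1$, condition $(A_2)$ follows, with constant $c/2$.

(ii) In an $l^p$-sum of finite-dimensional spaces, $1<p<\infty$, one has
$\|e+u_n\|^p-\|u_n\|^p\to 1$, which gives \eqref{in:auc} with $s=p$. On $l^p$
itself, polynomials of degree less than $p$ are weakly sequentially continuous
\cite{Pelc57}. Hence $l^p$ satisfies $(A_p)$.
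\end{example}

The next lemma will supply smooth functions that detect a given weakly null
sequence, even when $\X$ has no smooth bump function. It rests on the theorem
of Gurari\u\i{} and James \cite{Jame72}: for a superreflexive space there are
$r>1$ and $C$ such that every normalized basic sequence $(x_n)$ with basis
constant at most $2$ satisfies $\|\sum a_nx_n\|\le C(\sum|a_n|^r)^{1/r}$.

\begin{lemma}    \label{lem:oper}
Let $\X$ be superreflexive. There are an even integer $d$ and a constant $C$
with the following property. If $u_n\wto\nullv$ and $\|u_n\|\to t>0$, then,
after passing to a subsequence, there is an operator
$T=(v_n^*)_n:\X\longrightarrow l^d$ with $\|T\|\le C$ and $v_n^*(u_n)\to t$.
If $\X$ is merely reflexive, the same holds with $c_0$ in place of $l^d$.
\end{lemma}

\begin{proof}
Take unit functionals with $u_n^*(u_n)=\|u_n\|$. One may assume that
$u_n^*\wto u^*$. The functionals $v_n^*=u_n^*-u^*$ form a weakly null sequence,
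with $\|v_n^*\|\le 2$ and $v_n^*(u_n)\to t$. This proves the last assertion. As
$\liminf\|v_n^*\|\ge 1$, a subsequence is basic with constant at most $2$. If
$\X$ is superreflexive, so is $\X^*$, and this subsequence has an upper $l^r$
estimate with constants depending only on $\X$. By duality, any even
$d\ge r/(r-1)$ will do.
\end{proof}

Note that $\Theta(y)=\chi(\sum_n y_n^d)$ is a ${\rm C}^\infty$ function on $l^d$,
each derivative of which is bounded.

\subsection{Two auxiliary constructions}

\begin{lemma}    \label{lem:subsp}
Let $\X$ be reflexive, let $(\xi_i)$ be a bounded sequence in $\X^*$, and let
$(u_{i,n})_n$ be weakly null in $\X$ for each $i$. There are a closed subspace
$E_0$ and indices $i_1<i_2<\dots$ such that $\dist{\xi_{i_k}}{E_0^\perp}\to 0$
and $\liminf_n\dist{u_{i_k,n}}{E_0}=0$ for every $k$.
\end{lemma}

\begin{proof}
One may assume that $\xi_i\wto\xi$. Put $K_0=\{\nullv\}$, and suppose that a
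finite-dimensional subspace $K_{k-1}$ has been chosen, on which
$\xi,\zeta_1,\dots,\zeta_{k-1}$ vanish. The restrictions of $\xi_i$ to $K_{k-1}$
tend to zero in norm. So there are $i_k>i_{k-1}$ and $\zeta_k\in K_{k-1}^\perp$
with $\|\xi_{i_k}-\zeta_k\|\le 1/k$. The common kernel of
$\xi,\zeta_1,\dots,\zeta_k$ is cofinite. For each $l\le k$ it therefore contains
a vector within $1/k$ of some $u_{i_l,n}$ with $n\ge k$. Let $K_k$ be spanned by
$K_{k-1}$ and these $k$ vectors. Every $\zeta_k$ vanishes on
$E_0=\cl\bigcup_l K_l$, and the assertion follows.
\end{proof}

Recall that a nonempty subset of $\R$ is \emph{analytic} if it is a continuous
image of $\N^{\N}$, and that such a set need not be Borel. Zero sets of smooth and
even entire mappings on Hilbert spaces are known to be very general (see
\cite{Pest95}). The following explicit variant will be needed.

\begin{lemma}    \label{lem:code}
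Let $1<r<\infty$ and let $A\subseteq[0,1]$ be a nonempty analytic set. There is
a continuous polynomial $h\ge 0$ on $\R\times l^r$ such that, for all $b\in\R$
and $t>0$, the infimum of $h(b,\cdot)$ over the sphere of radius $t$ is $0$, and
it is attained iff $b\in A$.
\end{lemma}

\begin{proof}
Let $\pi:\N^{\N}\longrightarrow A$ be continuous and onto. For a finite sequence
$\omega$ of integers, let $[\alpha_\omega,\beta_\omega]$ be the smallest closed
interval containing $\pi(\nu)$ for all $\nu$ extending $\omega$. By continuity,
$\bigcap_k[\alpha_{\nu|k},\beta_{\nu|k}]=\{\pi(\nu)\}$. Index the coordinates of
$v\in l^r$ as $(z_\omega,w_\omega)_\omega$. Fix an even integer $d\ge r$ and
summable weights $c_\omega>0$, and put
$$
   h(b,v)=\sum_\omega c_\omega\Big[\Big(z_\omega^d-2^d\sum_n
   z_{(\omega,n)}^d\Big)^2+\Big(w_\omega^2-(b-\alpha_\omega)
   (\beta_\omega-b)z_\omega^2\Big)^2\Big].
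$$
The brackets are polynomials of bounded degree, uniformly bounded on bounded
sets, so $h$ is a continuous polynomial. If the only nonzero coordinate of $v$ is
$w_\omega=t$, then $h(b,v)=c_\omega t^4$. Hence the infimum is $0$.

The zeros of $h(b,\cdot)$ form a cone, so it remains to decide when there is a
zero $v\ne\nullv$. For such a zero some $z_\omega$ is nonzero. The vanishing of
the first squares shows that, if $z_\omega\ne 0$, then $z$ is nonzero at all
initial segments of $\omega$ and at some $(\omega,n)$. Thus there is $\nu$ with
$z_{\nu|k}\ne 0$ for all $k$. The second squares give
$b\in[\alpha_{\nu|k},\beta_{\nu|k}]$ for all $k$, so $b=\pi(\nu)\in A$.
Conversely, if $b=\pi(\nu)$, a zero is obtained by taking $z_{\nu|k}=2^{-k}$,
$w_{\nu|k}=2^{-k}[(b-\alpha_{\nu|k})(\beta_{\nu|k}-b)]^{1/2}$ for $k\ge 0$, and
all other coordinates equal to $0$.
\end{proof}


\section{The closedness principle in Banach spaces}    \label{sec:3}

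\begin{definition}
Let $s\in[1,\infty]$. A Banach space $\X$ has the \emph{closedness property of
order} $s$ if, for every Banach space $\Y$ and every mapping $f$ into $\Y$ which
is of class $\Cs{s}$ near a point $x_0\in\X$ and regular at $x_0$, the set
$f(\ball{x_0}{\epsilon})$ is closed for all sufficiently small $\epsilon>0$.
\end{definition}

The property of order $s$ implies those of higher order. The main result is as
follows.

\begin{theorem}    \label{thm:main}
Let $\X$ be a Banach space and let $s\in[1,\infty]$. The following assertions
are equivalent:

\noindent $(a)$ $\X$ has the closedness property of order $s$;

\noindent $(b)$ for all $f$ and $x_0$ as above, $f(\ball{x_0}{\epsilon})$ is
weakly compact for all sufficiently small $\epsilon>0$;

\noindent $(c)$ $\X$ is reflexive and, for every real function $\psi$ of class
$\Cs{s}$ near $\nullv$, there is $r>0$ such that $\|\cdot\|-\psi$ is w.l.s.c.\
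on $r\B$;

\noindent $(d)$ $\X$ is reflexive and there are $\eta\in(0,1)$ and a finite
$m\ge 1$, with $m=s$ if $s<\infty$, such that $\|\cdot\|-\psi$ is w.l.s.c.\ on
$\eta\B$ for every real function $\psi$ of class $\Cs{s}$ on $\inte\B$ with
$|\psi|_m\le\eta$.
\end{theorem}

\begin{proof}
Assume $(d)$. Let $f$ be of class $\Cs{s}$ near $\nullv$ and let $K>0$. The
mappings
$$
   f_\rho(v)=\frac{K}{\rho}\big(f(\rho v)-f(\nullv)-\rho\Fder f(\nullv)[v]\big)
$$
satisfy $|f_\rho|_m\to 0$ as $\rho\to 0$. Apply $(d)$ to $y^*\circ f_\rho$ for a
small $\rho$. Since continuous affine functions are weakly continuous, one
obtains, with $r=\eta\rho$, that
\begin{equation}    \label{eq:lsc}
   \|\cdot\|-K\,y^*\circ f\ \hbox{ is w.l.s.c.\ on } r\B
   \ \hbox{ whenever } \|y^*\|\le 1.
\end{equation}
This contains $(c)$.

Let now $f$ be regular at $x_0$, which may be taken to be $\nullv$. Use
\eqref{eq:lsc} with $K=2\mu$, where $\mu,\delta$ are as in \eqref{in:mr}, and
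reduce $r$ so that $r\le\delta$ and $f(r\B)\subseteq\ball{f(\nullv)}{\delta/2}$.
Let $\epsilon\le r$ and $x_n\in\epsilon\B$. The space $\Y$ is reflexive, being
isomorphic to a quotient of $\X$. So, along a subsequence, $x_n\wto x$ and
$f(x_n)\wto y$. From \eqref{eq:lsc} one gets
$2\mu\|y-f(x)\|\le\epsilon-\|x\|$. In view of \eqref{in:mr},
\begin{equation}    \label{eq:alt}
   \hbox{either }\ \|x\|=\epsilon\ \hbox{ and }\ y=f(x),\qquad
   \hbox{or }\ y\in f(\inte\epsilon\B)\subseteq\inte f(\epsilon\B).
\end{equation}
In both cases $y\in f(\epsilon\B)$, and $(b)$ follows from the
Eberlein-\v Smulian theorem.

Clearly $(b)$ implies $(a)$, and $(a)$ implies reflexivity by the James theorem.
It remains to show that, if $\X$ is reflexive and $(d)$ fails, then both $(a)$
and $(c)$ fail. The difficulty is that a lack of weak semicontinuity does not by
itself prevent a supremum from being attained. A single subspace $E$ will be
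built, together with small quadratic penalties, so that countably many suprema
over the spaces $\R e_j+E$ are all unattained. These will then be glued, at
different scales, into one mapping with values in $\X/E$.

\smallskip
\emph{Step 1: the data.} Put $m_j=s$ if $s<\infty$ and $m_j=j$ if $s=\infty$.
Put $\epsilon_j=8^{-j}$ and $\kappa_j=1/(4j^2)$, for $j\ge 1$. Given unit
functionals $\xi_j$, to be chosen shortly, define
$$
   \chi_j(x)=\chi\Big(\frac{\xi_j(x)}{\epsilon_j}\Big)\prod_{i<j}
   \Big[1-\chi\Big(\frac{\xi_i(x)}{\epsilon_i}\Big)\Big],\qquad
   S_j=\Big\{x\in 2\epsilon_j\B:\ \xi_j(x)\ge\frac{\epsilon_j}{2}\Big\}.
$$
Each $\chi_j$ vanishes near $\nullv$, and
\begin{equation}    \label{eq:cut}
   \chi_j=1\ \hbox{ and }\ \chi_i=0\ \ (i\ne j)\quad\hbox{on } S_j.
\end{equation}
The norm $|\chi_j|_{m_j}$ has a bound which does not depend on the functionals.
Hence one can fix in advance $\tau_j\in(0,\epsilon_j/2]$ such that
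\begin{equation}    \label{in:tau}
   |\psi|_{m_j}\le 3\tau_j\quad\Longrightarrow\quad
   |\chi_j\psi|_{m_j}\le 2^{-j-3}.
\end{equation}

As $(d)$ fails, there are functions $\phi_j$ of class $\Cs{s}$ on $\inte\B$,
points $z_j$ and weakly null sequences $(u_{j,n})_n$ such that $|\phi_j|_{m_j}$,
$\|z_j\|$ and $\sup_n\|u_{j,n}\|$ tend to $0$ as $j\to\infty$, and
\begin{equation}    \label{in:defect}
   0\le\lim_n\|z_j+u_{j,n}\|-\|z_j\|<\lim_n\phi_j(z_j+u_{j,n})-\phi_j(z_j).
\end{equation}
Write $z_j=\|z_j\|e_j$ with $e_j\in\Sfer$, and take a unit functional $\xi_j$
with $\xi_j(e_j)=1$. Apply Lemma \ref{lem:subsp}. After passing to subsequences
in $j$ and $n$, and perturbing each $(u_{j,n})_n$ by a small norm null sequence,
one may assume that all $u_{j,n}$ lie in a closed subspace $E_0$ with
$\dist{\xi_j}{E_0^\perp}\to 0$. There are then $\lambda_j\in E_0^\perp$ with
$\lambda_j(e_j)=1$ and $\|\lambda_j-\xi_j\|\to 0$. Passing to a further
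subsequence in $j$ and relabelling, one achieves
\begin{equation}    \label{in:small}
   \max\Big\{|\phi_j|_{m_j},\ \|z_j\|,\ \sup_n\|u_{j,n}\|,\
   \|\lambda_j-\xi_j\|\Big\}\le\frac{\kappa_j\tau_j}{4}.
\end{equation}
Write the right-hand side of \eqref{in:defect} as $\kappa_j\gamma_j$, and put
$\theta_j=\gamma_j/8>0$.

Finally, choose positive numbers $a_1,b_1,a_2,b_2,\dots$, in this order, so small
that for all $j\le k$
\begin{equation}    \label{in:ab}
   b_k\le\theta_j,\qquad \Big(\frac{3kb_k}{a_k}\Big)^{1/2}\le 2^{-k}\theta_j,
   \qquad (k+1)a_{k+1}\le b_k,
\end{equation}
and that $|a_kq|_{m_j}\le 2^{-k}\tau_j$ whenever $q$ is a sum of at most $k$
squares of linear functionals of norm at most $3$.

\smallskip
\emph{Step 2: the subspace.} One constructs inductively cofinite subspaces $W_k$
of $E_0$, subspaces $G_k\subseteq E_0$ with $\dim G_k\le k^2$, functions $\psi_k$
and quadratic forms $q_k\ge 0$ of finite rank. Start with $W_0=E_0$,
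$G_0=\{\nullv\}$ and $q_0=0$. At stage $k\ge 1$ put
$$
   A_{j,k}=\R e_j+G_{k-1}\quad(j\le k),\qquad
   L_k={\rm span}\{e_1,\dots,e_k\}+G_{k-1}.
$$
Since $\dim A_{k,k}\le k^2$, there is a projection $\pi_k$ of $\X$ onto $A_{k,k}$
of norm at most $k^2$, so that $\kappa_k\|I-\pi_k\|\le 1/2$. Define on $\inte\B$
$$
   \psi_k(x)=\frac{2}{\kappa_k}\big[\phi_k(z_k+\kappa_k(x-\pi_kx))
   -\phi_k(z_k)\big].
$$
By \eqref{in:small}, $|\psi_k|_{m_k}\le\tau_k$. As $\psi_k$ vanishes on
$A_{k,k}\cap\inte\B$, it follows that
\begin{equation}    \label{in:psidist}
   |\psi_k(x)|\le\dist{x}{A_{k,k}},\quad\forall x\in\epsilon_k\B.
\end{equation}
For $j\le k$ set
$$
   F_{j,k}=\xi_j+\psi_j-\sum_{j\le i<k}a_iq_i,\qquad
   V_{j,k}=\inf_W\ \sup_{\epsilon_j\B\cap(A_{j,k}+W)}F_{j,k},
$$
where $W$ runs over the cofinite subspaces of $E_0$. Choose a cofinite
$W_k\subseteq W_{k-1}$ on which $q_{k-1}$ vanishes, and such that
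\begin{gather}
   \|l\|\le 2\|l+w\|,\quad\forall l\in L_k,\ \forall w\in W_k,
   \label{in:orth}\\
   F_{j,k}\le V_{j,k}+b_k\ \hbox{ on }\ \epsilon_j\B\cap(A_{j,k}+W_k),
   \quad\forall j\le k.  \label{in:upper}
\end{gather}
This is possible because each requirement persists when $W_k$ is made smaller;
\eqref{in:orth} holds on the common kernel of finitely many functionals which
almost norm $L_k$.

For each $j<k$ pick $x_{j,k}\in\epsilon_j\B\cap(A_{j,k-1}+W_k)$ with
\begin{equation}    \label{in:witness}
   F_{j,k-1}(x_{j,k})\ge V_{j,k-1}-b_{k-1}.
\end{equation}
Let $H_k\subseteq W_k$ be spanned by the $W_k$-components of these $k-1$ points,
and put $G_k=G_{k-1}+H_k$. By \eqref{in:orth}, the projection of $L_k\oplus H_k$
onto $H_k$ has norm at most $3$. So the coordinate functionals of an Auerbach
basis of $H_k$ extend to functionals on $\X$ of norm at most $3$ which vanish on
$L_k$. Let $q_k$ be the sum of their squares. This completes stage $k$. Observe
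that $q_k\le k$ on $\epsilon_1\B$ and, once $W_{k+1}$ has been chosen,
\begin{equation}    \label{in:qk}
   q_k(l+h+w)=q_k(h)\ge\|h\|^2/k,\quad\forall l\in L_k,\ h\in H_k,\ w\in W_{k+1}.
\end{equation}

Define $E=\cl\bigcup_kG_k\subseteq E_0$ and
$$
   Z_j=\R e_j+E,\qquad \Phi_j=\xi_j+\psi_j-\sum_{i\ge j}a_iq_i,\qquad
   M_j=\sup_{\epsilon_j\B\cap Z_j}\Phi_j.
$$

\smallskip
\emph{Step 3: failure of $(c)$, and a bound for $V_{j,j}$.} The points
$v_{j,n}=\epsilon_je_j+u_{j,n}/\kappa_j$ lie in $S_j$ and converge weakly to
$\epsilon_je_j$. Since $\|z_j\|\le\kappa_j\epsilon_j$, the triangle inequality
gives
$$
   \|v_{j,n}\|\le\epsilon_j+\kappa_j^{-1}\big(\|z_j+u_{j,n}\|-\|z_j\|\big).
$$
Moreover $\pi_ju_{j,n}\to\nullv$. Therefore \eqref{in:defect} yields
\begin{equation}    \label{in:gain}
   \limsup_n\|v_{j,n}\|<\epsilon_j+\gamma_j,\qquad
   \lim_n\psi_j(v_{j,n})=2\gamma_j,\qquad \psi_j(\epsilon_je_j)=0.
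\end{equation}
By \eqref{in:tau}, the function $\psi=\sum_j\chi_j\psi_j$ is of class $\Cs{s}$.
By \eqref{eq:cut} and \eqref{in:gain}, $\|\cdot\|-\psi$ is w.l.s.c.\ on none of
the balls $2\epsilon_j\B$. Thus $(c)$ fails.

Let $W$ be cofinite in $E_0$. Then $(v_{j,n})_n$ differs by a norm null sequence
from a sequence $(v_n)$ in $\epsilon_je_j+W$. For large $n$, the point
$\epsilon_jv_n/(\epsilon_j+\gamma_j)$ belongs to $\epsilon_j\B\cap(A_{j,j}+W)$ and
is within $\gamma_j$ of $v_n$. The function $F_{j,j}=\xi_j+\psi_j$ has Lipschitz
constant at most $3/2$, and $F_{j,j}(v_n)\to\epsilon_j+2\gamma_j$. Hence
\begin{equation}    \label{in:Vjj}
   V_{j,j}\ge\epsilon_j+\gamma_j/2=\epsilon_j+4\theta_j.
\end{equation}

\smallskip
\emph{Step 4: the supremum $M_j$ is not attained.} Let $k\ge j$. The point
$x_{j,k+1}$ lies in $A_{j,k}+H_{k+1}\subseteq Z_j$. At this point $q_k$ vanishes,
by \eqref{in:qk}, and so do all $q_i$ with $i\ge k+2$, while
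$a_{k+1}q_{k+1}\le b_k$. Thus \eqref{in:witness} gives
\begin{equation}    \label{in:lower}
   M_j\ge V_{j,k}-2b_k,\quad\forall k\ge j.
\end{equation}
In particular $M_j\ge\epsilon_j+2\theta_j$, by \eqref{in:Vjj} and \eqref{in:ab}.

Suppose that $\Phi_j(x)=M_j$ for some $x\in\epsilon_j\B\cap Z_j$. For $k\ge j$ the
closed subspace $A_{j,k}+W_k$ contains $Z_j$. By \eqref{in:upper} and
\eqref{in:lower},
$$
   a_kq_k(x)\le F_{j,k}(x)-\Phi_j(x)\le 3b_k.
$$
Let $P_k:Z_j\longrightarrow A_{j,k}$ be the projection along $W_k$. Since
$\|P_k\|\le 2$ and $\bigcup_kA_{j,k}$ is dense in $Z_j$, one has $P_kx\to x$. The
vector $h_k=P_{k+1}x-P_kx$ lies in $A_{j,k+1}\cap W_k=H_k$, and
$x\in L_k+h_k+W_{k+1}$. So \eqref{in:qk} and \eqref{in:ab} give
$\|h_k\|\le 2^{-k}\theta_j$. It follows that
$\|x-P_jx\|\le\sum_{k\ge j}\|h_k\|\le\theta_j$. By \eqref{in:psidist},
$$
   M_j\le\xi_j(x)+\psi_j(x)\le\epsilon_j+\theta_j,
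$$
which is a contradiction.

\smallskip
\emph{Step 5: failure of $(a)$.} One has $|\Phi_j-\lambda_j|_{m_j}\le 3\tau_j$.
By \eqref{in:tau}, the mapping
$$
   \Gamma(x)=\sum_j\chi_j(x)\big(\Phi_j(x)-\lambda_j(x)\big)e_j
$$
is of class $\Cs{s}$ on $\inte\B$, with Lipschitz constant at most $1/8$,
$\Gamma(\nullv)=\nullv$ and $\Fder\Gamma(\nullv)=0$. Let
$Q:\X\longrightarrow\X/E$ be the quotient mapping and put
$f(x)=Q(x+\Gamma(x))$. Then $\Fder f(\nullv)=Q$ is onto. For $x\in Z_j$ one has
$Qx=\lambda_j(x)Qe_j$, so \eqref{eq:cut} gives
$$
   f(x)=\Phi_j(x)Qe_j,\quad\forall x\in Z_j\cap S_j.
$$
If $x\in\epsilon_j\B\cap Z_j$ and $\Phi_j(x)>\epsilon_j$, then
$\xi_j(x)\ge\epsilon_j-\tau_j$, so $x\in S_j$. Taking a maximizing sequence, one
finds $M_jQe_j\in\cl f(\epsilon_j\B)$.

Suppose that $f(x)=M_jQe_j$ with $x\in\epsilon_j\B$. Then
$x+\Gamma(x)-M_je_j\in E$, whence $\lambda_j(x+\Gamma(x))=M_j>\epsilon_j$. As
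$\|\lambda_j-\xi_j\|\le 1/8$ and $\|\Gamma(x)\|\le\epsilon_j/8$, this forces
$\xi_j(x)\ge\epsilon_j/2$. Thus $x\in S_j$ and
$\Gamma(x)=(\Phi_j(x)-\lambda_j(x))e_j$. It follows that $x\in Z_j$ and
$\Phi_j(x)=M_j$, contrary to Step 4. So none of the sets $f(\epsilon_j\B)$ is
closed, and the proof is complete.
\end{proof}

Assertion $(d)$ can be tested on explicit functions. This leads to the geometric
form of the result.

\begin{theorem}    \label{thm:geom}
Let $\X$ be a Banach space and let $1<s<\infty$.

\noindent $(i)$ If $\X$ is reflexive and satisfies $(A_s)$, then it has the
closedness property of order $s$.

\noindent $(ii)$ If $\X$ is superreflexive, then it has the closedness property of
order $s$ iff it satisfies $(A_s)$. It has the property of order $\infty$ iff it
satisfies $(A_m)$ for some finite $m$.

\noindent $(iii)$ $\X$ has the closedness property of order $1$ iff
$\dim\X<\infty$.
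\end{theorem}

\begin{proof}
$(i)$ Let $s=k+\alpha$ as in Section \ref{sec:2}, let $|\psi|_s<\infty$, and let
$x_n\wto x$ in $\frac12\B$, with $\|x_n\|$ and $\psi(x_n)$ convergent. Put
$u_n=x_n-x$ and write $x=\|x\|e$ with $e\in\Sfer$. By the triangle inequality,
$\|e+u_n\|-1\le\|x_n\|-\|x\|$. By the Taylor formula,
$$
   \psi(x_n)-\psi(x)\le\sum_{i=1}^k\frac{1}{i!}\Fder^i\psi(x)[u_n,\dots,u_n]
   +|\psi|_s\|u_n\|^s.
$$
The linear term tends to $0$, and $(A_s)$ applies to the other $k$ terms. Hence
$$
   \lim_n\psi(x_n)-\psi(x)\le\frac{k}{c}\,|\psi|_s
   \Big(\lim_n\|x_n\|-\|x\|\Big).
$$
So $(d)$ holds with $\eta=\min\{1/2,c/k\}$.

$(ii)$ In view of $(i)$, it suffices to show that $(d)$, for an order in
$(1,\infty]$, implies $(A_m)$. For the order $\infty$ one may increase $m$, so
assume $m>1$. Put $\rho=\eta/2$, and let $e\in\Sfer$ and $u_n\wto\nullv$ in $\B$.
Let $\beta$ be a function on $\X$ in the smoothness class under consideration,
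with $|\beta(\cdot-\rho e)|_m\le K$. Applying $(d)$ to
$\eta K^{-1}\beta(\cdot-\rho e)$ and to the points $\rho(e+u_n)$, one gets
\begin{equation}    \label{in:test}
   \limsup_n\|e+u_n\|-1\ge\frac{2}{K}\limsup_n
   \big(\beta(\rho u_n)-\beta(\nullv)\big).
\end{equation}
The choice $\beta=\pm P$, for which $K$ depends only on $m$, gives
\eqref{in:pol}. To prove \eqref{in:auc} one may pass to a subsequence with
$\|u_n\|\to t\in(0,1]$ and take $T$ as in Lemma \ref{lem:oper}. Put
$$
   \beta(x)=t^m\,\Theta\Big(\frac{Tx}{\rho t}\Big).
$$
The derivatives of order $i<m$ are $O(t^{m-i})$, and the H\"older constant of the
highest one is $O(1)$. Thus $K$ can be chosen independently of $e$, $t$ and
$(u_n)$. Since $\beta(\nullv)=0$ and $\beta(\rho u_n)=t^m$ for large $n$,
inequality \eqref{in:test} gives \eqref{in:auc}.

$(iii)$ Only the necessity needs a proof. Let $\X$ be infinite-dimensional and
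satisfy $(d)$ with $s=m=1$. Repeat the last argument with
$T:\X\longrightarrow c_0$ and $\Theta(y)=\chi(\|y\|_0)$, where
$\|\cdot\|_0\ge\|\cdot\|_\infty$ is an equivalent ${\rm C}^1$ norm on $c_0$. For a
weakly null sequence $(w_n)$ in $\Sfer$ it yields
$\limsup\|e+tw_n\|\ge 1+ct$ for all $e\in\Sfer$ and $t\in(0,1]$. But the norm of a
reflexive space is Fr\'echet differentiable at some $e\in\Sfer$, and there the
left-hand side is $1+o(t)$.
\end{proof}

\begin{corollary}    \label{cor:lp}
Let $1<p<\infty$ and $s\in(1,\infty]$. The space $l^p$ has the closedness property
of order $s$ iff $s\ge p$. The space $L^p$ has it iff $p\le 2\le s$. In the
remaining cases it fails for every equivalent norm.
\end{corollary}

\begin{proof}
The positive assertions follow from Example \ref{ex:As}, since $L^p$ has modulus
of convexity of power type $2$ for $p\le 2$. In the remaining cases, suppose that
an equivalent norm has the property. By Theorem \ref{thm:geom} one may assume
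that $s$ is finite and that $(A_s)$ holds. For $L^p$ with $p>2$ one may also
assume $s>2$. By homogeneity, if $u_n\wto\nullv$ and $\|x\|\ge\sup_n\|u_n\|$, then
$$
   \limsup_n\|x+u_n\|^s\ge\|x\|^s+c\limsup_n\|u_n\|^s.
$$
Start from a vector of large norm and add successively $k$ suitable distinct terms
of a seminormalized weakly null sequence. The result has norm at least
$c'k^{1/s}$. For the unit vectors of $l^p$ such sums are $O(k^{1/p})$, so
$s\ge p$. For the Rademacher functions in $L^p$ they are $O(k^{1/2})$, so
$s\ge 2$.

Finally let $p>2$ and $s>2$. Take disjoint intervals $I_k\subseteq[0,1]$, and let
$(r_{k,n})_n$ be the Rademacher system of $I_k$, normalized in $L^p$. Let $P_k(x)$
be the sum of the squared coefficients of $x$ with respect to this orthogonal
system. By the Bessel and H\"older inequalities, $P_k(x)\le\|x\|_{L^p}^2$, while
$P_k(r_{k,n})=1$. So \eqref{in:pol} gives
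$\limsup_n\|x+r_{k,n}\|^2\ge\|x\|^2+c'$ for all $x$ of large norm, with $c'>0$
independent of $k$ and $x$. This produces sums $x+r_{1,n_1}+\dots+r_{k,n_k}$ of
norm at least $(c'k)^{1/2}$. The supports being disjoint, these sums are
$O(k^{1/p})$, which is a contradiction.
\end{proof}

The mapping built in Theorem \ref{thm:main} may have an infinite-dimensional
range, and it misbehaves along a sequence of radii. In the classical spaces the
failure is much more severe. Non-Borel sets arising from non-attainment are known
in the linear theory, for suitably renormed nonreflexive spaces (see
\cite{Kauf10}). Here the norms are the standard uniformly convex ones.

\begin{theorem}    \label{thm:borel}
Let $1<p<\infty$. Suppose that one of the following holds:

\noindent $(i)$ $\X=l^p$ and $1<s<p$;

\noindent $(ii)$ $\X=L^p$ and $1<s<2$;

\noindent $(iii)$ $\X=L^p$, $p>2$ and $s=\infty$.

\noindent Then there is $f:\X\longrightarrow\R^2$, of class $\Cs{s}$ and regular at
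every point, such that $f(\epsilon\B)$ is not a Borel set for any $\epsilon>0$. In
case $(iii)$, $f$ is a continuous polynomial.
\end{theorem}

\begin{proof}
Fix an analytic set $A\subseteq(0,1]$ such that $A\cap(0,\epsilon)$ is not Borel
for any $\epsilon>0$; a union of disjoint scaled copies of one non-Borel analytic
set will do. Let $\X_{p,r}$ be $\R\times\R\times l^r$ with the norm
$(|a|^p+|b|^p+\|v\|^p)^{1/p}$. For $1<\sigma<p$ and $h$ as in Lemma
\ref{lem:code}, define
$$
   f(a,b,v)=\big(a+\|v\|^\sigma-h(b,v),\ b\big).
$$
If $\sigma=r=2$, this is a polynomial. If $\sigma<r$, it is of class
$\Cs{\sigma}$. Indeed, $\|v\|^r$ is of class $\Cs{r}$ with uniform bounds on
bounded sets (see \cite[Chapter V]{DeGoZi93}), so $\|v\|^\sigma$ has uniform
$\Cs{\sigma}$ bounds near the unit sphere. By homogeneity of degree $\sigma$, it is
of class $\Cs{\sigma}$ at the origin too. In both cases the partial derivative of
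$f$ in $(a,b)$ is invertible everywhere.

Fix $\epsilon>0$. For $|b|<\epsilon$ put $\rho=(\epsilon^p-|b|^p)^{1/p}$ and
$$
   M(b)=\max_{0\le t\le\rho}\big[(\rho^p-t^p)^{1/p}+t^\sigma\big].
$$
The function $M$ is continuous. Since $\sigma<p$, the maximum is not attained at
$t=0$. By Lemma \ref{lem:code}, $M(b)$ is the supremum of the first component of
$f$ over the points of $\epsilon\B$ with second coordinate $b$, and this supremum
is attained iff $b\in A$. Therefore
$$
   A\cap(-\epsilon,\epsilon)=\{b\in(-\epsilon,\epsilon):\
   (M(b),b)\in f(\epsilon\B)\},
$$
and $f(\epsilon\B)$ is not Borel.

Case $(i)$ is obtained with $r=p$ and $\sigma=s$. For the other cases, recall that
Gaussian variables give an isometric embedding of $l^2$ into the dual of $L^p$. Its
adjoint carries the closed unit ball of $L^p$ onto that of $l^2=\X_{2,2}$.
Composing it with the mapping above, for $\sigma=s$, gives $(ii)$. Since $L^p$ is
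isometric to the $l^p$-sum of three copies of itself, there is also an operator
carrying its closed unit ball onto that of $\X_{p,2}$. The choice $\sigma=2$ then
gives $(iii)$.
\end{proof}

\begin{remark}    \label{rem:main}
(i) By Example \ref{ex:As} (i), the images are closed under the hypotheses of
\cite[Theorem 3.2]{Uder13}, which is all that its proof needs from
\cite[Lemma 2.10]{Uder13}. By Theorem \ref{thm:geom} $(iii)$, the lemma itself
fails on every infinite-dimensional space.

(ii) When uniform convexity of power type $2$ is available, closedness has a short
direct proof, which also removes the closedness hypothesis from
\cite[Theorem 3.2]{Uder17}. It compares two moduli, as in the theory of weakly
convex sets (see \cite{BalRep10}). Let $S$ be closed and convex, and let it contain
$\ball{(x+x')/2}{c\|x-x'\|^2}$ for all distinct $x,x'\in S$. Let $\Fder f$ be
$\ell$-Lipschitz on $S$, let the inequality in \eqref{in:mr} hold on
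$S\times\cl f(S)$, and let $\mu\ell/8<c$. Suppose that $x_n\in S$ and
$f(x_n)\to y$. If $(x_n)$ is a Cauchy sequence, then $y\in f(S)$. Otherwise there
are arbitrarily large $n,k$ with $\|x_n-x_k\|$ bounded away from $0$, and for these
$$
   \dist{\frac{x_n+x_k}{2}}{f^{-1}(y)}\le\frac{\mu\ell}{8}\|x_n-x_k\|^2+o(1)
   <c\|x_n-x_k\|^2.
$$
Again $y\in f(S)$.

(iii) Closedness does not depend on convexity of the images. The $l^2$-sum of the
spaces $(\R^n,\|\cdot\|_\infty)$ satisfies $(A_2)$, although it has no equivalent
uniformly convex norm. Composing the projection onto its two-dimensional summand
with $(x_1,x_2)\mapsto(x_1,x_1^2+x_2)$, the mapping of
\cite[Remark 3.3]{Uder13}, one gets nonconvex images of all balls centered at the
origin.

(iv) Superreflexivity cannot be replaced by reflexivity in Theorem
\ref{thm:geom} $(ii)$. Let $\X=\R\oplus_\infty T^*$, where $T^*$ is the original
Tsirelson space \cite{Tsir74}. This space is reflexive, and \eqref{in:auc} fails at
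$e=(1,\nullv)$ for every $s$. Nevertheless $(c)$ holds for all $s>1$, because a
function $\psi$ of class $\Cs{1+\alpha}$ near $\nullv$ is weakly sequentially
continuous on a small ball $r\B$. The argument is essentially due to H\'ajek (see
\cite{Haje98,HajJoh14}) and runs as follows.

Suppose that $x,x+u_n\in r\B$, $u_n\wto\nullv$ and
$\psi(x+u_n)-\psi(x)\ge\delta>0$ for all $n$. For each $N=m^m$, the defining
property of $T^*$ provides $N$ terms with
$\|\sum_{i\le N}a_iu_{n_i}\|\le 6r\max|a_i|$. Let $\Psi(a)$, for $a\in[0,1]^N$, be
the mean of $\psi(x+\sum a_iu_{n_i})$ over all permutations of the coordinates of
$a$. Its derivative is bounded and $\alpha$-H\"older for the maximum norm,
uniformly in $m$. Take sets
$\{1,\dots,N\}=J_0\supset\dots\supset J_m=\{1\}$ with $|J_k|=m^{m-k}$, and move from
the origin by the steps $m^{-1}1_{J_k}$, $k=1,\dots,m$. Before the $k$-th step the
partial derivatives indexed by $J_{k-1}$ are equal, by symmetry. So that step
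changes $\Psi$ by $O(m^{-2}+m^{-1-\alpha})$. The same endpoint is reached from
$1_{\{1\}}$ by the steps $m^{-1}1_{J_k\setminus\{1\}}$, with the same estimate.
Hence $\delta\le\Psi(1_{\{1\}})-\Psi(0)=O(m^{-\alpha})$, which is absurd for large
$m$.
\end{remark}


\section{Applications to optimization}    \label{sec:4}

\subsection{Existence of solutions to localized problems}

Following \cite{Poly01,Uder13}, consider the localized and perturbed problems
$$
   \min_{x\in\ball{x_0}{\epsilon}}\varphi(x)\quad\hbox{subject to}\quad
   g(x)+y\in C,   \leqno(\mathcal{P}_{\epsilon,y})
$$
where $g$ takes values in a Banach space $\Y$, $C\subseteq\Y$ and $y\in\Y$. Denote
the optimal value by ${\rm val}_\epsilon(y)$. The existence part of
\cite[Theorem 4.2]{Uder13} concerns $\CII$ data on a space with modulus of
convexity of power type $2$. It extends as follows.

\begin{theorem}    \label{thm:exist}
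Let $s\in(1,\infty]$. Suppose that:

\noindent $(i)$ $\X$ has the closedness property of order $s$;

\noindent $(ii)$ $(\varphi,g)$ is of class $\Cs{s}$ near $x_0$ and regular at $x_0$;

\noindent $(iii)$ $C$ is weakly closed.

\noindent Then there is $\epsilon_0>0$, independent of $C$ and $y$, such that for
every $\epsilon\in(0,\epsilon_0]$ each feasible problem
$(\mathcal{P}_{\epsilon,y})$ has a solution, and ${\rm val}_\epsilon$ is w.l.s.c.
Every minimizing sequence has a subsequence converging weakly to a solution in
$\bd\ball{x_0}{\epsilon}$. If $\X$ satisfies some $(A_m)$, in particular if $\X$ is
superreflexive, this subsequence converges in norm.
\end{theorem}

\begin{proof}
Assume $x_0=\nullv$, put $f=(\varphi,g)$, and take $\epsilon$ so small that
\eqref{eq:alt} applies. A minimizing sequence has a subsequence with $x_n\wto x$ and
$f(x_n)\wto({\rm val}_\epsilon(y),w)$, where $w+y\in C$. This limit is not interior
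to $f(\epsilon\B)$, since otherwise its first component could be decreased with $w$
fixed. By \eqref{eq:alt}, $\|x\|=\epsilon$ and $f(x)=({\rm val}_\epsilon(y),w)$. So
$x$ is a solution. Under $(A_m)$, inequality \eqref{in:auc} with $e=x/\epsilon$ and
$u_n=(x_n-x)/(2\epsilon)$ gives $x_n\to x$, because $\|e+u_n\|\le 1$.

Let now $y_n\wto y$, with ${\rm val}_\epsilon(y_n)\to t<+\infty$, and let $x_n$ solve
$(\mathcal{P}_{\epsilon,y_n})$. By weak compactness, a subsequence of $f(x_n)$
converges weakly to some $(t,w)\in f(\epsilon\B)$. As $w+y\in C$, one has
${\rm val}_\epsilon(y)\le t$.
\end{proof}

\begin{remark}
The theorem covers $\Cs{p}$ data on $l^p$ for every $1<p<\infty$, and $\CII$ data on
the space of Remark \ref{rem:main} (iii). It cannot be extended to the cases listed
in Theorem \ref{thm:borel}. Indeed, let $f=(f_1,f_2)$ be the mapping constructed
there. Since $0\notin A$, the problem of minimizing $-f_1$ over $\epsilon\B$ subject
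to $f_2=0$ has no solution for any $\epsilon>0$. On $L^p$, $p>2$, this problem has
polynomial data, and the origin is a regular feasible point.
\end{remark}

\subsection{A converse for unconstrained problems}

If the radius is required to be uniform in the data, then real valued functions
alone detect the geometry of the norm. The proof uses the Simons inequality
\cite{Simo72}, as in a well-known proof of the James theorem. Let $(F_N)$ be a
uniformly bounded sequence of real functions on a set $S$, such that every infinite
convex combination of the $F_N$ attains its supremum on $S$. The inequality states
that
$$
   \sup_S\,\limsup_NF_N\ge\inf\Big\{\sup_SF:\ F\in{\rm conv}\{F_N:N\ge 1\}\Big\}.
$$

\begin{theorem}
Let $\X$ be superreflexive and let $1<s\le 2$. Let $\mathcal{F}$ be the set of all
differentiable $\varphi:\X\longrightarrow\R$ with $\|\Fder\varphi(\nullv)\|=1$ and
$\|\Fder\varphi(x)-\Fder\varphi(x')\|\le\|x-x'\|^{s-1}$ for all $x,x'$. The following
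assertions are equivalent:

\noindent $(i)$ there is $\epsilon>0$ such that every $\varphi\in\mathcal{F}$ attains
its minimum over $\epsilon\B$;

\noindent $(ii)$ $\X$ is asymptotically uniformly convex of power type $s$.
\end{theorem}

\begin{proof}
Since $\mathcal{F}=-\mathcal{F}$, one may deal with maxima. Assume $(ii)$. Let $M$ be
the supremum of $\varphi\in\mathcal{F}$ over $\epsilon\B$, and let $x_n\wto x$ be a
maximizing sequence with $\|x_n-x\|\to t$. Put $\delta=\epsilon-\|x\|$ and write
$x=\|x\|e$ with $e\in\Sfer$. As $\|2\epsilon e+x_n-x\|\le 2\epsilon+\delta$,
inequality \eqref{in:auc} gives $ct^s\le(2\epsilon)^{s-1}\delta$. Let $v\in\Sfer$
satisfy $\Fder\varphi(\nullv)[v]=1$. Then
$$
   (1-\epsilon^{s-1})\delta\le\varphi(x+\delta v)-\varphi(x)\le M-\varphi(x)
   \le t^s\le c^{-1}(2\epsilon)^{s-1}\delta.
$$
If $\epsilon$ is small in terms of $c$ and $s$, this forces $\delta=0$ and
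$\varphi(x)=M$.

Assume $(i)$. Let $e\in\Sfer$, let $\xi$ be a unit functional with $\xi(e)=1$, and let
$u_n\wto\nullv$ in $\B$ with $\|u_n\|\to t>0$. Take $T$ as in Lemma \ref{lem:oper}, and
let $T_N$ be $T$ with its first $N$ coordinates replaced by $0$. Put
$$
   F_N(x)=\xi(x)+at^s\,\Theta\Big(\frac{3T_Nx}{\epsilon t}\Big).
$$
For some $a>0$ depending only on $\X$, $s$ and $\epsilon$, all infinite convex
combinations of the $F_N$ belong to $\mathcal{F}$. Moreover $F_N\to\xi$ pointwise. Let
$\limsup\|e+u_n\|<R\le 3$. For large $n$ the point $y_n=\epsilon(e+u_n)/R$ lies in
$\epsilon\B$. For fixed $N$, the $n$-th coordinate of $3T_Ny_n/(\epsilon t)$ tends to
$3/R\ge 1$, so $F_N(y_n)\to\epsilon/R+at^s$. The Simons inequality on $\epsilon\B$
yields $\epsilon\ge\epsilon/R+at^s$. Hence $R-1\ge at^s/\epsilon$, which proves
\eqref{in:auc}.
\end{proof}


\begin{thebibliography}{99}

\bibitem{BalRep10} {\sc Balashov, M.V.} and {\sc Repov\v s, D.},
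\textit{Weakly convex sets and modulus of nonconvexity}, J. Math. Anal. Appl.
\textbf{371} (2010), 113--127.

\bibitem{BBPP12} {\sc Banakh, I.}, {\sc Banakh, T.}, {\sc Plichko, A.}, and
{\sc Prykarpatsky, A.}, \textit{On local convexity of nonlinear mappings between
Banach spaces}, arXiv:1205.3412 (2012).

\bibitem{DeGoZi93} {\sc Deville, R.}, {\sc Godefroy, G.}, and {\sc Zizler, V.},
\textit{Smoothness and renormings in Banach spaces}, Longman, Harlow, 1993.

\bibitem{FHHMPZ01} {\sc Fabian, M.}, {\sc Habala, P.}, {\sc H\'ajek, P.},
{\sc Montesinos Santaluc\'ia, V.}, {\sc Pelant, J.}, and {\sc Zizler, V.},
\textit{Functional analysis and infinite-dimensional geometry}, Springer-Verlag,
New York, 2001.

\bibitem{Haje98} {\sc H\'ajek, P.}, \textit{Smooth functions on $c_0$}, Israel J.
Math. \textbf{104} (1998), 17--27.

\bibitem{HajJoh14} {\sc H\'ajek, P.} and {\sc Johanis, M.}, \textit{Smooth analysis
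in Banach spaces}, De Gruyter, Berlin, 2014.

\bibitem{HirPla89} {\sc Hiriart-Urruty, J.-B.} and {\sc Plazanet, Ph.},
\textit{Moreau's decomposition theorem revisited}, Ann. Inst. H. Poincar\'e Anal.
Non Lin\'eaire \textbf{6} (1989), 325--338.

\bibitem{Ivan20} {\sc Ivanov, G.E.}, \textit{Nonlinear images of sets. I: Strong and
weak convexity}, J. Convex Anal. \textbf{27} (2020), no. 1, 361--380.

\bibitem{Jame72} {\sc James, R.C.}, \textit{Super-reflexive spaces with bases},
Pacific J. Math. \textbf{41} (1972), 409--419.

\bibitem{JLPS02} {\sc Johnson, W.B.}, {\sc Lindenstrauss, J.}, {\sc Preiss, D.}, and
{\sc Schechtman, G.}, \textit{Almost Fr\'echet differentiability of Lipschitz
mappings between infinite-dimensional Banach spaces}, Proc. London Math. Soc. (3)
\textbf{84} (2002), 711--746.

\bibitem{Kauf10} {\sc Kaufman, R.}, \textit{Descriptive theory of nearest points in
Banach spaces}, Illinois J. Math. \textbf{54} (2010), no. 3, 1157--1162.

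\bibitem{Milm71} {\sc Milman, V.D.}, \textit{Geometric theory of Banach spaces. II.
Geometry of the unit ball}, Uspekhi Mat. Nauk \textbf{26} (1971), no. 6, 73--149
[in Russian].

\bibitem{Mord06} {\sc Mordukhovich, B.S.}, \textit{Variational analysis and
generalized differentiation I: Basic theory}, Springer-Verlag, Berlin, 2006.

\bibitem{Pelc57} {\sc Pe\l czy\'nski, A.}, \textit{A property of multilinear
operations}, Studia Math. \textbf{16} (1957), 173--182.

\bibitem{Pest95} {\sc Pestov, V.}, \textit{Analytic subsets of Hilbert spaces},
arXiv:dg-ga/9503011 (1995).

\bibitem{Poly01} {\sc Polyak, B.T.}, \textit{Convexity of nonlinear image of a small
ball with applications to optimization}, Set-Valued Anal. \textbf{9} (2001),
no. 1-2, 159--168.

\bibitem{Reis07} {\sc Rei\ss ig, G.}, \textit{Convexity of reachable sets of nonlinear
ordinary differential equations}, Autom. Remote Control \textbf{68} (2007),
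1527--1543; arXiv:1211.6080.

\bibitem{Simo72} {\sc Simons, S.}, \textit{A convergence theorem with boundary},
Pacific J. Math. \textbf{40} (1972), 703--708.

\bibitem{Tsir74} {\sc Tsirelson, B.S.}, \textit{Not every Banach space contains an
imbedding of $l_p$ or $c_0$}, Funct. Anal. Appl. \textbf{8} (1974), 138--141.

\bibitem{Uder13} {\sc Uderzo, A.}, \textit{On the Polyak convexity principle and its
application to variational analysis}, arXiv:1303.7443 (2013).

\bibitem{Uder14} {\sc Uderzo, A.}, \textit{On a class of convex sets with convex images
and its application to nonconvex optimization}, arXiv:1401.6322 (2014).

\bibitem{Uder17} {\sc Uderzo, A.}, \textit{An extension of the Polyak convexity
principle with application to nonconvex optimization}, arXiv:1710.03625 (2017).

\end{thebibliography}

\end{document}
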